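# Coresets for Wasserstein Robust Classification in the Hypercube: When the Dimension Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Huang, Liu and Ding constructed coresets for Wasserstein distributionally robust optimization (WDRO) whose size is linear in the dimension $m$. For linear classifiers with bounded features and weights, one might expect this factor to be removable, because the non-robust problem has coresets of size $O(1/\epsilon^2)$. We study their example of SVM in the hypercube, together with logistic regression, and show that the answer is unstable in the transport norm. For the Euclidean norm, $O(1/\epsilon^2)$ uniform samples form a coreset for all radii, Wasserstein orders and label costs at once. For norms within a factor $1\pm\eta$ of the Euclidean norm, with any small fixed $\eta$, the optimal worst-case size is $\Theta(m/\epsilon^2)$. The dimension remains necessary for Mahalanobis norms arbitrarily close to the Euclidean norm: for every $a>0$, they can require $m^{1-a}$ points at accuracy $1/\mathrm{polylog}(m)$. For this last result we make the worst-case perturbation of a data point locally decode a Reed–Muller code.

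## 1 Introduction

A distributionally robust classifier is trained against every distribution close to the data. Let $\xi_1,\dots,\xi_n$ be samples in a metric space $(\Xi,\mathtt d)$, and let $W=[w_1,\dots,w_n]$ be a nonnegative mass vector of total mass one. Given a loss $\ell$, an order $p\ge1$ and a radius $\sigma>0$, the **worst-case risk** is

$$R^W(\theta)=\sup\Big\{\mathbb E^{\mathbb Q}[\ell(\theta,\xi)] : W_p\Big(\mathbb Q,\sum_i w_i\delta_{\xi_i}\Big)\le\sigma\Big\},$$

where $W_p$ is the Wasserstein distance. We write $R(\theta)$ when all weights are $1/n$. Minimizing $R$ is expensive for large $n$, which led Huang et al. [1] to the following notion.

**Definition 1 ($\epsilon$-coreset [1]).** The vector $W$ is an $\epsilon$-coreset if $R^W(\theta)\in(1\pm\epsilon)R(\theta)$ for every $\theta\in\Theta$. Its size is the number of its nonzero entries.

Their construction has size $\tilde O(m/\epsilon^2)$ for $m$-dimensional linear models when the other parameters are constant. Their example of a problem whose dual losses are hard to evaluate is **SVM in the hypercube**. There the features must stay in a cube, as pixel values do, and transport is measured in an arbitrary norm.

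There are two reasons to doubt that the factor $m$ is needed. With bounded features and weights, the non-robust risk is approximated by $O(1/\epsilon^2)$ samples [2]. The same argument covers the robust risk for $p=1$ if features may move anywhere in $\mathbb R^m$, since the norm then affects only the range of the dual variable [3]. We show that these arguments can fail completely in the cube.

### 1.1 Our Contribution

Write $|\cdot|$ for the Euclidean norm. Call a norm **$\eta$-Euclidean** if $(1-\eta)|u|\le\|u\|\le(1+\eta)|u|$ for all $u$. In all our results, the cube, the hypothesis set and the loss are fixed.

**- The factor $m$ is necessary.** Some $\eta$-Euclidean norms force size $\Omega(m/\epsilon^2)$, at a constant radius and for every fixed $p$ (Theorem 1). This holds for arbitrary weights. So the dependence of the bound of [1] on $m$ and $\epsilon$ can be improved only by logarithmic factors, even for this example. Uniform sampling attains $O(m/\epsilon^2)$ for every norm (Theorem 3(i)).

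**- Quadratic norms are already hard.** For Mahalanobis norms $\sqrt{u^\top Mu}$ with $\|M-I\|\le\eta$, we rule out every bound of the form $m^{1-a}\,\mathrm{poly}(1/\epsilon)$ with $a>0$. We also rule out every bound $f(\epsilon)(\log m)^{O(1)}$ (Theorem 2). Here the dual loss is specified by a box constraint and a quadratic form of condition number close to one.

**- The Euclidean norm is easy.** For $M=I$, a uniform sample of size $O(1/\epsilon^2)$ suffices, with an absolute constant (Theorem 3(ii)). This removes the dimension, the radius and all logarithms from the bound of [1] for this problem.

### 1.2 Other Related Works

Alishahi, Munteanu, Omlor and Phillips [4], improving on [5], obtained nearly optimal dimension-free sample sizes for regularized classification. This covers WDRO with $p=1$, the Euclidean norm, fixed labels and unconstrained features. Munteanu and Omlor [6] treat unregularized logistic regression with unbounded weights.

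For adversarially robust linear classifiers, dimension factors are known to arise from a mismatch between the attack norm and the weight norm [7]. Robust empirical risk minimization can also fail when the perturbation regions are arbitrary [8]. We know of no earlier dimension-dependent lower bound for a single transport norm comparable to the Euclidean one, with bounded weights.

The closest precedent for Theorem 1 is Feldman's $\Omega(m/\epsilon^2)$ bound on uniform convergence for specially designed convex losses [9]. We borrow his use of nearly orthogonal vectors indexed by random sets. In our setting the loss cannot be designed, and one translation-invariant norm must serve all data points. Lemma 1 is a variant of the lower bound of Klein and Young [10] for sparse strategies.

Briët, Dvir and Gopi [11] related locally decodable codes to the failure of sampling for smooth functions, an idea that underlies Theorem 2. The Reed–Muller decoder [12] and the Maiorana–McFarland bent functions [13] are classical. What is new is their realization by a well-conditioned transport cost.

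## 2 Preliminaries

Let $\Xi=\mathbb X\times\{\pm1\}$, with the feature-label metric $\mathtt d((x,y),(x',y'))=\|x-x'\|+\frac\gamma2|y-y'|$.

**Assumption 1 (Normalized hypercube).** We take $\mathbb X=[0,l]^m$ with $l=m^{-1/2}$, and $\Theta=\{\theta:|\theta|\le1/2\}$. The loss is $\ell(\theta,(x,y))=L(y\,\theta\cdot x)$, where $L(z)=\max\{0,1-z\}$ or $L(z)=\log(1+e^{-z})$.

Thus $|x|\le1$ on $\mathbb X$, and all losses and risks lie in $[0.4,1.5]$. For fixed $\sigma,\gamma,p$ and an $\eta$-Euclidean norm, the bound of [1, Theorem 2] reads $\tilde O(m/\epsilon^2)$.

**Proposition 1 (Strong duality [14]).** Put $h(\theta,\lambda,\xi)=\max_{\zeta\in\Xi}\{\ell(\theta,\zeta)-\lambda\mathtt d^p(\zeta,\xi)\}$. Then

$$R^W(\theta)=\inf_{\lambda\ge0}\Big\{\lambda\sigma^p+\sum_iw_ih(\theta,\lambda,\xi_i)\Big\}.$$

The function $h$ also takes values in $[0.4,1.5]$. Our upper bounds use the following standard facts, in which the $g_i$ are independent standard Gaussians.

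**Proposition 2 (see [2, 15]).** Let $\mathcal F$ be a class of functions with values in $[0,1.5]$.

1. Suppose that $\mathbb E\sup_{f}\sum_{i\le k}g_if(\xi_i)\le\Gamma\sqrt k$ for every choice of $k$ points, where $\Gamma\ge1$. Then, with probability $1-\delta$, a sample of $k$ independent points estimates all means within $O((\Gamma+\sqrt{\log(1/\delta)})/\sqrt k)$.
2. (Dudley.) One may take $\Gamma=O(1+\int_0^{1.5}\sqrt{\log\mathcal N(t)}\,dt)$, where $\mathcal N(t)$ bounds the covering number of $\mathcal F$ at radius $t$ in every empirical $L_2$ norm.
3. (Sudakov–Fernique.) If centered Gaussian processes satisfy $\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\mathbb E\sup X_t\le\mathbb E\sup Y_t$.

Throughout, $0<\eta\le1/8$, and $\mathbf 1_A$ is the indicator vector of a set $A$. The lemmas are proved in Appendix A.

## 3 From Set Systems to Coreset Lower Bounds

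**Theorem 1.** For every $\eta$ and $p$ there are $c>0$, $m_0$ and $\sigma\in[0.3,0.4]$ with the following property. Let $m\ge m_0$ be divisible by $4$, and let $e^{-m/2000}\le\epsilon\le c$. Then there are an $\eta$-Euclidean norm and a dataset such that, for every $\gamma\ge1$, every $\epsilon$-coreset has size at least $cm/\epsilon^2$.

We start with a set system that no sparse mass vector approximates. Put $d=m/2$, $J=\lfloor e^{d/40}\rfloor$ and $W(S)=\sum_{i\in S}w_i$.

**Lemma 1 (Hard set system).** Let $d$ be large and $e^{-d/1000}\le\delta\le1/10$. There are $n\le J$ and sets $S_1,\dots,S_J\subseteq[n]$ such that:

1. $\big||S_a|/n-1/2\big|\le\delta$ for all $a$;
2. every mass vector of size at most $10^{-5}d/\delta^2$ has $W(S_a)\le1/2-2\delta$ for some $a$.

Next, choose sets $A_1,\dots,A_J\subseteq[d]$ of size $d/2$ with $d/8\le|A_a\setminus A_b|\le3d/8$ for $a\ne b$. Random sets work, because by Hoeffding's inequality a given pair fails with probability at most $2e^{-d/16}$. The unit vectors $v_a=(\mathbf 1_{A_a}-\mathbf 1_{A_a^c})/\sqrt d$ have coordinate sum zero, and $|v_a\cdot v_b|\le1/2$ for $a\neq b$.

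Write $\mathbb R^m=\mathbb R^d\times\mathbb R^d$. All labels are $+1$, and the features and hypotheses are

$$x_i=\big(l\mathbf 1_{A_i},\ \tfrac l2\mathbf 1_{[d]}\big)\quad(i\in[n]),\qquad\theta_a=-\tfrac12(0,v_a)\quad(a\in[J]).$$

Set $\kappa=\sqrt{\eta/2}$, $s_0=1+\kappa^2$ and $s_1=s_0/(1-\kappa^2/8)$. The unit ball of our norm is the convex hull of the Euclidean unit ball and the points

$$\pm s_0(0,v_a)\quad(a\in[J]),\qquad\pm s_1\big(-\kappa\mathbf 1_{A_i}/\sqrt d,\ v_a\big)\quad(a\in[J],\ i\in S_a).\tag{1}$$

These points have length at most $s_1\sqrt{1+\kappa^2}\le1+\eta$, so the norm is $\eta$-Euclidean.

The second family in (1) provides shortcuts. The walls of the cube prevent each data point from profiting from the shortcuts of the others. Let $G=l\sqrt d/2=1/\sqrt8$, which is the maximum of $|(0,v_a)\cdot z|$ over $z\in\mathbb X$.

**Lemma 2 (Exact transport cost).** Let $b=1$ if $i\in S_a$ and $b=0$ otherwise. For $0\le t\le G$,

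$$\min\{\|z-x_i\|:z\in\mathbb X,\ (0,v_a)\cdot z=t\}=t/s_b.$$

*Proof (of Theorem 1).* Under $\theta_a$, the largest loss on $\Xi$ is $L(-G/2)$. By Lemma 2 it can be reached without changing the label, at distance less than $1\le\gamma$. So label changes never help. Moves with $(0,v_a)\cdot z<0$ only lower the loss. Therefore

$$h(\theta_a,\lambda,\xi_i)=\varphi_b(\lambda):=\max_{0\le t\le G}\{L(-t/2)-\lambda(t/s_b)^p\}.$$

Take $\sigma=G/s_1$. Proposition 1 gives $R^W(\theta_a)=F(W(S_a))$, where

$$F(u)=\inf_{\lambda\ge0}\{\lambda\sigma^p+u\varphi_1(\lambda)+(1-u)\varphi_0(\lambda)\}.$$

This function is concave and does not depend on $m$ or $\epsilon$. Choosing $t=G$ in $\varphi_1$ shows that $F(1)\ge L(-G/2)$.

The slope of $t\mapsto L(-t/2)$ on $[0,G]$ is at least $1/4$. So at $\lambda=1/(4p)$, both maxima $\varphi_0,\varphi_1$ are attained at $t=G$. This gives

$$F(3/4)\le L(-G/2)-\Delta/4,\qquad\text{where }\Delta=\frac{(G/s_0)^p-(G/s_1)^p}{4p}>0.$$

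By concavity, $F$ has slope at least $\Delta$ throughout $[0,3/4]$.

Use Lemma 1 with $\delta=2\epsilon/\Delta$, which is admissible for $c\le\Delta/20$. If $W$ has size at most $10^{-5}d/\delta^2$, then some $a$ satisfies $W(S_a)+\delta\le|S_a|/n\le3/4$. For this $a$,

$$R(\theta_a)-R^W(\theta_a)\ge\Delta\delta=2\epsilon>\epsilon R(\theta_a).$$

So $W$ is not an $\epsilon$-coreset. $\square$

## 4 The Construction of Hard Mahalanobis Norms

The norm (1) stores the hard instance in exponentially many extra vertices. A quadratic form has no room for this, so we store the instance in $\theta$, as a codeword.

**Theorem 2.** Fix $\eta$, and let $\sigma=1/3$ and $c=10^{-9}$. Each statement below holds for infinitely many $m$, for some dataset and some norm $\sqrt{u^\top Mu}$ with $\|M-I\|\le\eta$, and for all $p\ge1$ and $\gamma\ge4$.

(i) Fix $a\in(0,1]$. For $\epsilon=c\eta^4(\log m)^{-20/a}$, every $\epsilon$-coreset has size at least $m^{1-a}$.

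(ii) Fix a power of two $q\ge4$. For $\epsilon=c\eta^4q^{-6}$, every $\epsilon$-coreset has size $\Omega_q((\log m)^{q-1})$.

### 4.1 The Construction

Let $q\ge4$ be a power of two, let $\mathbb F$ be the field with $2q$ elements, and fix $T\subseteq\mathbb F\setminus\{0\}$ with $|T|=q$. Let $E$ be a coordinate space over $\mathbb F$, and put $N=|E|$. Its characters are $\chi_\omega(e)=(-1)^{\mathrm{Tr}(\omega\cdot e)}$. We use the unitary Fourier transform $\hat c(\omega)=N^{-1/2}\sum_ec(e)\chi_\omega(e)$.

**Definition 2 (Flat code).** For $K\ge1$, a $K$-flat code on $\mathcal I\subseteq E$ assigns to each $S\subseteq\mathcal I$ functions $c_t:E\to\{\pm1\}$, $t\in T$, such that:

1. for all $i\in\mathcal I$ and $e\in E$, the product $\prod_{t\in T}c_t(i+te)$ equals $-1$ if and only if $i\in S$;
2. $|\hat c_t(\omega)|\le K$ for all $t$ and $\omega$.

**Lemma 3 (Existence).** Let $D\ge1$. There is a flat code with $|\mathcal I|=\binom{D+q-1}{D}$ in each of the following cases:

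(i) $N=(2q)^D$ and $K=2q$, provided that $2D+3\le q$;

(ii) $N=(2q)^{2D}$ and $K=1$.

Fix a flat code. Put $\beta=\eta/(2q)$ and $\mathcal J=\{j\in\mathbb Z:|j|<q,\ j\equiv1\bmod4\}$, so that $|\mathcal J|=q/2$. We use $m=5qN$ coordinates, of two kinds:

- *input* coordinates $(t,\omega,a,b)\in T\times E\times\{\pm1\}^2$;
- *output* coordinates $(e,j,s)\in E\times\mathcal J\times\{\pm1\}$.

**The data.** There is one point $x_i$ for each $i\in\mathcal I$, with label $+1$. It equals $l$ on the input coordinates with $b=\chi_\omega(i)$, and $0$ on all other coordinates.

**The norm.** For a vector $u$ on the input coordinates, define

$$(Au)_e=-\frac1{2\sqrt N}\sum_{t,\omega,a,b}ab\,\chi_\omega(te)\,u_{t,\omega,a,b},\qquad(Cu)_{e,j,s}=s\,(Au)_e.$$

For each $t$, the sum over $(a,b)$ with the factor $1/2$ is a contraction. It is followed by a Fourier transform and the permutation $e\mapsto te$. Summing over $t$ gives $\|A\|\le\sqrt q$, and so $\|C\|\le q$. Set

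$$M=\begin{pmatrix}I+\frac{q-1}2\beta^2A^\top A&-\beta C^\top\\-\beta C&I\end{pmatrix}.$$

Then $\|M-I\|\le\beta q+\beta^2q^2/2\le\eta$.

**The hypotheses.** For $S\subseteq\mathcal I$ with codeword $(c_t)$, define $\psi_S\in\mathbb R^m$ by

$$(\psi_S)_{t,\omega,a,b}=-\big(2K+a\,\hat c_t(\omega)\big),\qquad(\psi_S)_{e,j,s}=\beta j.$$

### 4.2 Theoretical Analysis

Suppose that $x_i$ moves so as to increase $\psi_S\cdot z$ as fast as possible. The walls of the cube select input coordinates according to $\chi_\omega(i)$, which translates the codeword by $i$. The output coordinates then evaluate the parity in Definition 2. The optimal rate turns out to take exactly two values.

**Lemma 4 (Two slopes).** Put $\delta=\eta^2/(132q^3K^2)$. There are $s_0>0$ and $s_1\ge(1+\delta)s_0$ with the following property. Let $S\subseteq\mathcal I$ and $i\in\mathcal I$, and let $s_*=s_1$ if $i\in S$ and $s_*=s_0$ otherwise. Then

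$$\psi_S\cdot(z-x_i)\le s_*\|z-x_i\|\qquad\text{for all }z\in\mathbb X,$$

with equality for some $z\in\mathbb X$ at distance $1/3$ from $x_i$. Moreover, $|\psi_S|\le2s_0$, and $\psi_S\cdot x_i$ does not depend on $i$.

*Proof (of Theorem 2).* Let $n=|\mathcal I|$. We first show that no $W$ of size at most $n/2$ is an $\epsilon$-coreset when $\epsilon\le\delta^2/2000$.

Let $S$ be the complement of the support of $W$. Put $\nu=\delta/32$ and $\theta=-\nu\psi_S/s_0\in\Theta$. Then $|\theta\cdot z|\le2\nu$ on $\mathbb X$, and all data points have the same loss $L_0$.

Let $\Lambda$ and $\Lambda'$ be the maximum and minimum of $|L'|$ on $[-2\nu,2\nu]$. For both losses, $\Lambda'\ge1/3$ and $\Lambda\le e^{4\nu}\Lambda'\le(1+\delta/4)\Lambda'$.

Consider $i\notin S$. By Lemma 4, moving to $(z,+1)$ raises the loss by at most $\Lambda\nu\|z-x_i\|$. Moving to $(z,-1)$ raises it by at most $4\Lambda\nu\le\Lambda\nu\gamma$. In both cases the increase is at most $\Lambda\nu$ times the distance travelled. Since $W_1\le W_p$,

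$$R^W(\theta)\le L_0+\Lambda\nu\sigma.$$

For the full dataset, move every point by exactly $\sigma=1/3$, as in the equality case of Lemma 4. Since $|S|\ge n/2$,

$$R(\theta)\ge L_0+\Lambda'\nu\sigma(1+\delta/2).$$

Hence $R(\theta)-R^W(\theta)\ge\Lambda'\nu\sigma\delta/4\ge\delta^2/1152>\epsilon R(\theta)$, as claimed.

For (i), use Lemma 3(i) with $D=\lfloor q^{a/2}\rfloor$ and $q\to\infty$. Then

$$n\ge(q/D)^D\ge q^{(1-a/2)D},\qquad m=5q(2q)^D=q^{(1+o(1))D}.$$

For large $q$ we get $n/2\ge m^{1-a}$ and $q\le(\log m)^{2/a}$. Also $\delta^2/2000\ge c\eta^4q^{-10}$, which proves (i).

For (ii), use Lemma 3(ii) with $q$ fixed and $D\to\infty$. Then $D=\Theta_q(\log m)$, $n=\Theta_q(D^{q-1})$ and $\delta^2/2000\ge c\eta^4q^{-6}$. $\square$

## 5 Upper Bounds by Uniform Sampling

**Theorem 3.** Let $W$ be the empirical distribution of $k$ independent uniform samples from the dataset.

(i) Fix any norm, $\gamma$ and $p$. Then $k=O((m+\log\frac1\delta)/\epsilon^2)$ suffices for $W$ to be, with probability $1-\delta$, an $\epsilon$-coreset for all $\sigma$ simultaneously.

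(ii) For the Euclidean norm, $k=O((1+\log\frac1\delta)/\epsilon^2)$ suffices, simultaneously for all $\sigma$, $\gamma$ and $p$.

The implied constants are absolute.

Part (ii) rests on separating the coordinates. For $v\in\Theta$, $x\in\mathbb X$, $r\in[0,1]$ and $\tau\in\mathbb R$, put

$$U(v,x,r)=\max\{v\cdot z:z\in\mathbb X,\ |z-x|\le r\},\qquad P(v,x,\tau)=\sum_{j=1}^m\min\{e^{-\tau}v_j^2,\ e^\tau a_j^2\}.$$

Here $a_j=l-x_j$ if $v_j\ge0$, and $a_j=x_j$ otherwise. Note that $P\le e^{-|\tau|}$. Let $\omega(\tau)=\cosh(\tau/4)$.

**Lemma 5 (Separation).** For all $v,v'\in\Theta$, $x\in\mathbb X$ and $r\in[0,1]$,

$$|U(v,x,r)-U(v',x,r)|\le|(v-v')\cdot x|+\tfrac12\int_{\mathbb R}|P(v,x,\tau)-P(v',x,\tau)|\,d\tau.$$

**Lemma 6 (Gaussian bound).** For $x_1,\dots,x_k\in\mathbb X$ and independent two-sided Brownian motions $B_i$,

$$\mathbb E\sup_{v\in\Theta}\sum_{i=1}^k\int_{\mathbb R}\omega(\tau)P(v,x_i,\tau)\,dB_i(\tau)=O(\sqrt k).$$

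*Proof (of Theorem 3).* By Proposition 1, it suffices to estimate the mean of every function $h(\theta,\lambda,\cdot)$, $\lambda\ge0$, within $0.4\epsilon$. So we bound $\Gamma$ in Proposition 2.

(i) The function $h$ is $1$-Lipschitz in $\theta$ and nonincreasing in $\lambda$. For fixed $\theta$, its value vectors on $k$ points form a chain in $[0,1.5]^k$. The squared empirical $L_2$ distance between two members of the chain is at most $1.5$ times the difference of their means. So the chain has a $t$-net of size at most $1+3/t^2$. Taking a $t$-net of $\Theta$ gives $\mathcal N(2t)\le(1+1/t)^m(1+3/t^2)$. Hence $\Gamma=O(\sqrt m)$.

(ii) With $c_+(r)=\lambda r^p$ and $c_-(r)=\lambda(r+\gamma)^p$, we have

$$h(\theta,\lambda,(x,y))=\max_{s=\pm}\ \max_{0\le r\le1}\big\{L\big(-U(-sy\theta,x,r)\big)-c_s(r)\big\}.\tag{2}$$

The first term is $1$-Lipschitz in $r$, as one sees by shrinking a maximizer toward $x$. So (2) is unchanged if we replace $c_s(r)$ by $\min_{r'\in[0,1]}\{c_s(r')+|r-r'|\}$. If $c_-(0)>2$, we may also replace $c_-$ by the constant $2$, since that branch is negative either way.

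It therefore suffices to treat the functions $h_t$ defined by (2), with $t=(\theta,c_+,c_-)$. Here each $c_s$ is convex, nondecreasing and $1$-Lipschitz, with $c_s(0)\in[0,2]$. This one class covers all $\lambda$, $\gamma$ and $p$.

Using independent standard Gaussians and Brownian motions, define

$$Y_t=\sum_ig_i\,\theta\cdot x_i+\sum_{s=\pm}\sum_i\int\omega(\tau)P(s\theta,x_i,\tau)\,dB_{s,i}(\tau)+\sqrt k\sum_{s=\pm}\Big(\tilde g_sc_s(0)+\int_0^1\dot c_s\,d\tilde B_s\Big).$$

We have $\int\omega^{-2}=8$, and $\|c\|_\infty\le|c(0)|+\|\dot c\|_{L_2}$ for every Lipschitz $c$ on $[0,1]$. So (2), Lemma 5 and the Cauchy–Schwarz inequality give

$$\sum_i\big(h_t(\xi_i)-h_{t'}(\xi_i)\big)^2\le C_0\,\mathbb E(Y_t-Y_{t'})^2$$

for an absolute constant $C_0$. By the Sudakov–Fernique inequality, it remains to bound $\mathbb E\sup_tY_t$.

The first term contributes at most $\mathbb E|\sum_ig_ix_i|\le\sqrt k$. The second contributes $O(\sqrt k)$ by Lemma 6. In the third, $\dot c_s$ is nondecreasing with values in $[0,1]$, so the integral is at most $\max_r|\tilde B_s(1)-\tilde B_s(r)|$. This term also contributes $O(\sqrt k)$. Hence $\Gamma=O(1)$. $\square$

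## 6 Applications

**Uniform convergence.** An independent sample of size $k$ is a mass vector of size at most $k$. So Theorems 1 and 2 also bound the sample size needed for uniform convergence of the robust risk. In both proofs, the sample *underestimates* the robust risk of some classifier.

**Adversarial training.** Huang et al. ask about coresets for adversarial training. The corresponding risk is $\sum_iw_i\max\{\ell(\theta,\zeta):\mathtt d(\zeta,\xi_i)\le\sigma\}$. Theorems 1, 2 and 3(ii) all hold for it. In Theorem 1, the function $F$ becomes affine with slope $L(-G/2)-L(-s_0\sigma/2)>0$. The proof of Theorem 2 is unchanged. In Theorem 3(ii), we start from costs $c_s$ with values in $\{0,\infty\}$.

## 7 Conclusion

For robust SVM and logistic regression in the hypercube, the optimal worst-case coreset size is $\Theta(m/\epsilon^2)$, even among norms arbitrarily close to the Euclidean norm. For the Euclidean norm itself it is $O(1/\epsilon^2)$. For nearly Euclidean Mahalanobis norms, the exponent of $m$ in any bound polynomial in $m$ and $1/\epsilon$ must be at least one. We have not determined the size for these norms at fixed $\epsilon$, where it lies between $(\log m)^{\Omega(\epsilon^{-1/6})}$ and $O(m)$. Our lower bounds concern weighted subsets, as in Definition 1, and do not address synthetic points.

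## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Take $n=\lceil d/\delta^2\rceil$, which is at most $J$ for large $d$. Choose the sets independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $2Je^{-2d}$.

Fix $W$ of size at most $10^{-5}d/\delta^2$. Split its support into at most $d/200$ groups, each of size at most $1/(100\delta^2)$. For a random set $S$, put $\varepsilon_i=-1$ if $i\in S$ and $\varepsilon_i=1$ otherwise.

For a group $Q$, the sum $Z=\sum_{i\in Q}w_i\varepsilon_i$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,

$$Z\ge\tfrac12\sqrt{\mathbb EZ^2}\ge\frac{W(Q)}{2\sqrt{|Q|}}\ge5\delta\,W(Q).$$

The groups are independent. So $\sum_iw_i\varepsilon_i\ge5\delta$ with probability at least $(3/32)^{d/200}\ge e^{-d/80}$. The probability that this fails for all $J$ sets is at most $\exp(-e^{d/80}/2)$.

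The mass vectors of the given size contain a $\delta$-net in $\ell_1$ with at most $(1+2/\delta)^n=\exp(o(e^{d/80}))$ members. Take a union bound over this net. With probability $1-o(1)$, every such $W$ then has a set $S_a$ with $1-2W(S_a)=\sum_iw_i\varepsilon_i\ge4\delta$. $\square$

### A.2 Proof of Lemma 2

The displacements $t(0,v_a)$ and $t(-\kappa\mathbf 1_{A_i}/\sqrt d,v_a)$ both keep $x_i$ in $\mathbb X$, because $t/\sqrt d\le l/2$. The first has norm at most $t/s_0$. The second has norm at most $t/s_1$ if $i\in S_a$. This proves the upper bound.

The functional $(0,v_a)$ vanishes at $x_i$ and is at most $s_1$ on the unit ball. This proves the lower bound for $i\in S_a$.

For $i\notin S_a$, use $\psi=(\kappa\mathbf 1_{A_i^c}/\sqrt d,\ v_a)$. The first block of $x_i$ vanishes on $A_i^c$, and $z\ge0$. Hence $\psi\cdot(z-x_i)\ge t$. It remains to check that $|\psi\cdot u|\le s_0$ for every generator $u$ of the unit ball.

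- On the Euclidean ball, this follows from $|\psi|=\sqrt{1+\kappa^2/2}\le s_0$.
- On the first family in (1), it follows from $|v_a\cdot v_{a'}|\le1$.
- For a member of the second family with the same index $a$ and a point $j\in S_a$, we have $j\ne i$. So $|\psi\cdot u|=s_1(1-\kappa^2|A_j\setminus A_i|/d)\le s_0$.
- For a member of the second family with index $a'\ne a$, we have $|\psi\cdot u|\le s_1(1/2+\kappa^2)\le s_0$. $\square$

### A.3 Proof of Lemma 3

Lagrange interpolation gives nonzero $\alpha_t\in\mathbb F$ with $f(0)=\sum_{t\in T}\alpha_tf(t)$ for every univariate $f$ of degree less than $q$.

Polynomials of total degree less than $q$ form a space of functions on $\mathbb F^D$ of dimension $\binom{D+q-1}D$. So there is a set $\mathcal I$ of that size on which their values can be prescribed freely. For $S\subseteq\mathcal I$, choose such a polynomial $f_S$ with $\mathrm{Tr}f_S(i)=1$ on $S$ and $\mathrm{Tr}f_S(i)=0$ on $\mathcal I\setminus S$.

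(i) Let $E=\mathbb F^D$. Take a uniformly random polynomial $g$ of total degree at most $q-2$, and set

$$c_t(e)=(-1)^{\mathrm{Tr}(\alpha_t(f_S(e)+t\,g(e)))}.$$

The polynomial $t\mapsto f_S(i+te)+t\,g(i+te)$ has degree less than $q$ and constant term $f_S(i)$. This gives the first property in Definition 2.

The values of $g$ at any $q-1$ distinct points are independent and uniform. Since $\alpha_tt\ne0$, the signs $c_t(e)$, for fixed $t$, are $(q-1)$-wise independent and uniform. As $2D+2\le q-1$, we obtain

$$\mathbb E\,\hat c_t(\omega)^{2D+2}\le(2D+1)!!\le q^{D+1}.$$

By Markov's inequality, $|\hat c_t(\omega)|>2q$ has probability at most $(4q)^{-D-1}$. There are only $q(2q)^D$ pairs $(t,\omega)$, so some $g$ gives the second property.

(ii) Let $E=\mathbb F^D\times\mathbb F^D$, identify $\mathcal I$ with $\mathcal I\times\{0\}$, and set

$$c_t(e',e'')=(-1)^{\mathrm{Tr}(\alpha_t(f_S(e')+e'\cdot e''))}.$$

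The first property follows by interpolation as before. In $\hat c_t(\omega',\omega'')$, the sum over $e''$ vanishes unless $e'=\omega''/\alpha_t$. For that $e'$ it has modulus $\sqrt N$. So $|\hat c_t|=1$ everywhere. $\square$

### A.4 Proof of Lemma 4

**A spline that computes parity.** Define

$$\Phi(r)=\sum_{j\in\mathcal J}\sum_{s=\pm1}(j+sr)_+^2 .$$

This is an even $C^1$ function. Away from the odd integers, $\Phi''(r)$ is twice the number of pairs $(j,s)$ with $j+sr>0$. On $(-1,1)$ it equals $q$.

Let $r$ increase through an odd integer $r_0\in(0,q)$. If $r_0\equiv1\pmod4$, the pair $(r_0,-1)$ stops being counted. If $r_0\equiv3\pmod4$, the pair $(-r_0,+1)$ starts being counted. So $\Phi''-(q-1)$ equals $1$ on $(-1,1)$, equals $-1$ on $(1,3)$, and has period $4$ on $[-q,q]$. Integrating, for every even integer $r\in[-q,q]$ we get

$$\Phi'(r)=(q-1)r,\qquad\Phi(r)=\Phi(0)+\tfrac{q-1}2r^2+\mathbf 1[r\equiv2\bmod4].\tag{3}$$

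**The optimal direction.** We define $\pi=(\pi',\pi'')$, with input part $\pi'$ and output part $\pi''$. Let $\pi'$ equal $\psi_S$ on the input coordinates where $x_i=l$, and $0$ on the others. Then

$$-\tfrac12\sum_{a,b}ab\,\pi'_{t,\omega,a,b}=\chi_\omega(i)\,\hat c_t(\omega).$$

Fourier inversion gives

$$r_e:=(A\pi')_e=\sum_{t\in T}c_t(i+te).$$

This is an even integer in $[-q,q]$. Since $4$ divides $q$, Definition 2 shows that $r_e\equiv2\pmod4$ exactly when $i\in S$. Put $\pi''_{e,j,s}=\beta(j+sr_e)_+$.

**Optimality.** We compute the residual $\psi_S-M\pi$. By (3),

$$\sum_{j,s}s\,\pi''_{e,j,s}=\tfrac\beta2\Phi'(r_e)=\tfrac{q-1}2\beta r_e.$$

Hence $\beta C^\top\pi''=\frac{q-1}2\beta^2A^\top A\pi'$, and the input part of $M\pi$ is exactly $\pi'$. On input coordinates, the residual is therefore zero where $x_i=l$. Where $x_i=0$, it equals $\psi_S<0$, and $\pi'=0$ there.

On an output coordinate, the residual is

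$$\beta(j+sr_e)-\beta(j+sr_e)_+\le0,$$

and it vanishes whenever $\pi''_{e,j,s}>0$.

In summary, the residual is nonpositive, is supported on coordinates where $x_i=0$, and is orthogonal to $\pi$. For every $z\in\mathbb X$, it follows that

$$\psi_S\cdot(z-x_i)\le\pi^\top M(z-x_i)\le\|\pi\|\,\|z-x_i\|.$$

Both inequalities are equalities when $z-x_i$ is a nonnegative multiple of $\pi$.

**The value.** Parseval's identity gives $|\pi'|^2=qN(8K^2+2)$. Using (3),

$$\begin{aligned}\|\pi\|^2&=|\pi'|^2+\beta^2\sum_e\Big(\Phi(r_e)-r_e\Phi'(r_e)+\tfrac{q-1}2r_e^2\Big)\\&=qN(8K^2+2)+\beta^2N\big(\Phi(0)+\mathbf 1[i\in S]\big).\end{aligned}$$

Let $s_0^2$ and $s_1^2$ be these two values. Since $\Phi(0)\le q^3/2$, we have $8qNK^2\le s_0^2\le11qNK^2$. Therefore $s_1^2-s_0^2=\beta^2N\ge3\delta s_0^2$, which gives $s_1\ge(1+\delta)s_0$.

**Feasibility and the remaining bounds.** The entries of $\pi$ have modulus at most $3K$. They are nonpositive where $x_i=l$ and nonnegative where $x_i=0$. So $x_i+\tau\pi\in\mathbb X$ for $0\le\tau\le l/(3K)$. This segment has length at least $ls_0/(3K)\ge\frac13\sqrt{8/5}>\frac13$.

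Finally, $|\psi_S|^2\le2|\pi'|^2+\beta^2Nq^3\le3s_0^2$, and $\psi_S\cdot x_i=-4KqNl$ for every $i$. $\square$

### A.5 Proof of Lemma 5

For $\mu>0$, let $Q(\mu)=\max_{z\in\mathbb X}\{v\cdot(z-x)-\frac\mu2|z-x|^2\}$. The maximizer satisfies $|z_j-x_j|=\min\{|v_j|/\mu,\ a_j\}$. Hence

$$Q'(\mu)=-\tfrac12\sum_j\min\{v_j^2/\mu^2,\ a_j^2\},$$

and $Q(\mu)\to0$ as $\mu\to\infty$. Substituting $\mu=e^\tau$ and applying Lagrange duality gives

$$U(v,x,r)=v\cdot x+\inf_{\mu>0}\Big\{\frac{\mu r^2}2+\frac12\int_{\log\mu}^\infty P(v,x,\tau)\,d\tau\Big\}.$$

Slater's condition justifies this for $r>0$, and the case $r=0$ is immediate. The difference of two infima is at most the largest difference of their objectives, which proves the lemma. $\square$

### A.6 Proof of Lemma 6

The function $\tau\mapsto\omega P$ is absolutely continuous, and it and its derivative decay exponentially. Integration by parts gives

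$$\int\omega P\,dB_i=-\int B_i\,\partial_\tau(\omega P)\,d\tau.$$

Fix $v$ and $\tau$. The contribution of coordinate $j$ to $\partial_\tau(\omega P)$ is

$$f_j(a_j)=\begin{cases}(\omega'+\omega)\,e^\tau a_j^2&\text{if }e^\tau a_j<|v_j|,\\(\omega'-\omega)\,e^{-\tau}v_j^2&\text{otherwise.}\end{cases}$$

This function vanishes at $a_j=0$. Since $|\omega'|\le\omega$, its total variation on $[0,l]$ is at most $4\omega V_j$, where $V_j=\min\{e^{-\tau}v_j^2,\ e^\tau/m\}$.

Let $Z_j(\tau)$ be the maximum of $|\sum_{i:\,x_{ij}\in H}B_i(\tau)|$ over all half-lines $H$. It does not depend on $v$. Since $a_j$ is monotone in $x_j$, summation by parts yields

$$\Big|\sum_iB_i(\tau)\,\partial_\tau(\omega P)(v,x_i,\tau)\Big|\le4\omega\sum_jV_jZ_j(\tau).$$

Put $Z(\tau)=(\frac1m\sum_jZ_j(\tau)^4)^{1/4}$. Doob's inequality gives $\mathbb EZ_j(\tau)^4=O(k^2\tau^2)$, so $\mathbb EZ(\tau)=O(\sqrt{k|\tau|})$.

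For $\tau\le0$, use $V_j\le e^\tau/m$. For $\tau>0$, use

$$V_j\le(e^{-\tau}v_j^2)^{3/4}(e^\tau/m)^{1/4}=e^{-\tau/2}|v_j|^{3/2}m^{-1/4}.$$

In both cases, Hölder's inequality gives $\sum_jV_jZ_j\le e^{-|\tau|/2}Z(\tau)$ for all $v\in\Theta$. The expected supremum is therefore at most

$$O(\sqrt k)\int_{\mathbb R}e^{-|\tau|/4}\sqrt{|\tau|}\,d\tau=O(\sqrt k).\qquad\square$$
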